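# SCENARIO APPROXIMATION OF MONOTONE STOCHASTIC GENERALIZED EQUATIONS: THE CRITICAL DIMENSION IS FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a probability measure with $N$ atoms can reproduce the solutions of a stochastic generalized equation in $\mathbb R^n$. The random part is a uniformly bounded monotone set-valued mapping on a compact convex set, and it is merely measurable in the random parameter. The error is taken uniformly over maximal strongly monotone deterministic parts of modulus one. For $n\le5$ we construct scenarios and weights with error $O(N^{-(n+3)/(3n+1)})$, which improves on Monte Carlo sampling by a power of $N$ when $n\le4$. In the worst case, the best possible error has exact order $N^{-1/2}$ for $n=5$ and $\sqrt{\log N/N}$ for $n\ge6$. For $n=2,3,4$ a gap of less than $0.04$ remains between our upper and lower exponents. We also treat stochastic programs with a convex, uniformly Lipschitz integrand and an arbitrary deterministic term, under quadratic growth. For their minimizers we find the exact worst-case order in every dimension: $N^{-(n+3)/(3n+1)}$ for $n\le5$, and $\sqrt{\log N/N}$ for $n\ge6$.

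**Key words.** Stochastic generalized equations, quantitative stability, scenario generation, monotone mappings, Macbeath regions, discrepancy

**AMS subject classifications.** 90C15, 90C33, 47H05, 11K38

## 1. Introduction

The object of this paper is the stochastic generalized equation (SGE)

$$0\in\mathbb E_P[\Gamma(x,\xi)]+\mathcal G(x).\tag{1.1}$$

Here $x$ lies in a compact convex set $\mathcal X\subset\mathbb R^n$, $P$ is a probability measure on a measurable space $\Xi$, and the expectation is Aumann's integral [2]. We take $\Gamma(\cdot,\xi)$ to be monotone and uniformly bounded. Such equations arise from nonsmooth convex stochastic programs, convex-concave games and monotone stochastic variational inequalities. In computations, $P$ is replaced by a measure $Q$ carried by $N$ points of $\Xi$, called scenarios, and one solves

$$0\in\mathbb E_Q[\Gamma(x,\xi)]+\mathcal G(x).\tag{1.2}$$

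Liu, Römisch and Xu [11] estimated the deviation between the solution sets $S(Q)$ and $S(P)$ in terms of

$$\mathscr D(Q,P)=\sup_{x\in\mathcal X}\mathbb D\big(\mathbb E_Q[\Gamma(x,\xi)],\mathbb E_P[\Gamma(x,\xi)]\big).$$

One of their reasons for admitting a general $Q$ was to prepare the analysis of quasi-Monte Carlo methods for nonsmooth problems and games. This raises two questions. (a) Without smoothness, can well-chosen scenarios give better solutions than a random sample? (b) If so, by how much?

For random samples much is known. Tian and Royset [19] showed that $\mathscr D$ need not tend to zero, even for convex subdifferentials in the plane, which settled a question of Shapiro and Xu [17]. Graphical convergence does hold; see Le [10] and the references there. Davis and Drusvyatskiy [4] proved the rate $\sqrt{\log N/N}$ for proximal maps of weakly convex problems in fixed dimension.

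Results on constructed scenarios have relied on special integrands. Quasi-Monte Carlo methods and problem-based scenario generation for linear two-stage programs are studied in [7, 8]. For the ridge functions $(\langle a,x\rangle+b)_+$, Siegel [18], extending the work of Matoušek [14] on zonoids, approximates values at the rate $N^{-1/2-3/(2n)}$ and gradients at the rate $N^{-1/2-1/(2n)}$. This suggests that sampling can be improved in every dimension. For general convex integrands we show that this is false.

We require one measure $Q$ to serve all deterministic parts. Some uniformity is needed, because for a single $\mathcal G$ Carathéodory's theorem reproduces a known solution with $n+1$ scenarios. We use two errors.

- $\mathscr L(Q,P)$ is the largest distance between the solutions of (1.1) and (1.2) over all maximal strongly monotone $\mathcal G$ of modulus one with domain in $\mathcal X$.
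- $\mathscr R(Q,P)$ concerns the minimization of $\mathbb E_P[f(x,\xi)]+g(x)$ with $f(\cdot,\xi)$ convex and Lipschitz. Up to a factor of two, it is the largest deviation of minimizers over all lower semicontinuous $g$, convex or not, for which the true problem has quadratic growth with constant one.

Normalize the data as in Assumptions 2.1 and 4.1. Let $\ell_n(N)$ and $r_n(N)$ be the suprema, over all such data, of the smallest $\mathscr L$ and $\mathscr R$ attainable with $N$ scenarios from $\Xi$. Put

$$\epsilon_n(N):=\begin{cases}N^{-(n+3)/(3n+1)},&1\le n\le5,\\ \sqrt{\log N/N},&n\ge6.\end{cases}$$

Theorems 3.3, 4.3, 5.1 and 5.4 give the following orders, with constants depending only on $n$.

| $n$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| exact order of $r_n$, and upper bound for $\ell_n$ | $N^{-1}$ | $N^{-5/7}$ | $N^{-3/5}$ | $N^{-7/13}$ | $N^{-1/2}$ | $\sqrt{\log N/N}$ |
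| lower bound for $\ell_n$ | $N^{-1}$ | $N^{-3/4}$ | $N^{-5/8}$ | $N^{-11/20}$ | $N^{-1/2}$ | $\sqrt{\log N/N}$ |

Thus, for both errors, the order $N^{-1/2}$ can be beaten in the worst case exactly when $n\le4$. The dimension of $\xi$ plays no role. From dimension six on, not even the logarithm in the Monte Carlo bound can be removed. The exact order of $\ell_n$ for $n=2,3,4$ is left open.

The number five has a geometric source. The unit ball has about $\epsilon^{-(n-1)/2}$ disjoint caps of depth $\epsilon$, and a convex function can have unrelated slopes on them. This count reaches the Monte Carlo sample size $\epsilon^{-2}$ at $n=5$.

The upper bounds do not follow from uniform approximation of values by the usual square-root estimate. Even the ridge rate would then give only $N^{-(n+3)/(4n)}$. Instead we count the thin regions on which a monotone mapping is nearly affine (Proposition 2.5), and balance the scenarios on each of them.

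Section 2 prepares the geometric and combinatorial tools. Sections 3 and 4 contain the upper bounds for SGEs and for minimization problems, and Section 5 contains the lower bounds.

As to notation, $\mathcal B$ is the closed Euclidean unit ball, $\mathcal C=[-1,1]^n$, $I$ is the identity, and $\mathcal N_X$ is the normal cone mapping of $X$. We write $\mathbb D(U,V)=\sup_{u\in U}d(u,V)$. A symmetric convex body $M$ has volume $|M|$, polar $M^\circ$ and norm $\|\cdot\|_M$. The set of probability measures carried by at most $N$ points of $\Xi$ is $\mathscr P_N(\Xi)$, and $N\ge2$ throughout. The positive constants $c,C$ depend only on $n$ and may change from line to line.

## 2. Preliminary results

### 2.1. Saddle functions

**Assumption 2.1.** *The set $\mathcal X\subset\mathcal B$ is nonempty, compact and convex, and*

*(a) each $\Gamma(\cdot,\xi)$ is monotone on $\mathcal X$ and has closed graph;*

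*(b) the values of $\Gamma$ are nonempty convex subsets of $\mathcal B$;*

*(c) the graph of $\Gamma(\cdot,\xi)$ depends measurably on $\xi$.*

For every probability measure $Q$, the mapping $\Gamma_Q(x):=\mathbb E_Q[\Gamma(x,\xi)]$ then satisfies (a) and (b) as well; see [2] and [15, Chapter 14].

We call $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ a *skew saddle function* if $H(x,y)=-H(y,x)$ and $H(x,\cdot)$ is convex. Let $\mathcal H$ consist of those that are 1-Lipschitz in each argument. The model case is $H(x,y)=f(y)-f(x)$ with $f$ convex. The representation of monotone mappings by such functions is due to Krauss [9]. We derive the version we need from Fitzpatrick's function [6].

**Lemma 2.2.** *Under Assumption 2.1 there are $H_\xi\in\mathcal H$, measurable in $\xi$, such that $H_Q:=\mathbb E_Q[H_\xi]$ satisfies, for every $Q$,*

$$H_Q(z,y)\ge\langle v,y-z\rangle\qquad(z\in\mathcal X,\ v\in\Gamma_Q(z),\ y\in\mathbb R^n).\tag{2.1}$$

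*Proof.* Fix $\xi$, let $(z,v)$ run over the graph of $\Gamma(\cdot,\xi)$, and put

$$\varphi(x,p)=\sup_{(z,v)}\{\langle v,x-z\rangle+\langle p,z\rangle\},\qquad H^0(x,y)=\max_{p\in\mathcal B}\{\langle p,y\rangle-\varphi(x,p)\}.$$

The function $\varphi$ is finite, jointly convex and 1-Lipschitz in $x$. Hence $H^0$ is concave in $x$, convex in $y$ and 1-Lipschitz in each.

For $(z,v)$ in the graph, monotonicity gives $\varphi(z,v)=\langle v,z\rangle$, so $H^0(z,y)\ge\langle v,y-z\rangle$. The definition of $\varphi$ gives $H^0(y,z)\le\langle v,z-y\rangle$. Therefore $H_\xi(x,y):=\frac12(H^0(x,y)-H^0(y,x))$ satisfies $H_\xi(z,y)\ge\langle v,y-z\rangle$. By a Castaing representation, both suprema can be taken over countable families, which proves measurability. Integration gives (2.1). ∎

Let $x$ and $x'=x+ru$ lie in $\mathcal X$, with $\|u\|=1$, and let $0\le a<b\le r$. Applying (2.1) at $x+au$ and at $x+bu$, and using monotonicity, we obtain

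$$\langle v,u\rangle\le\frac{H_Q(x+au,x+bu)}{b-a}\le\langle v',u\rangle\qquad(v\in\Gamma_Q(x),\ v'\in\Gamma_Q(x')).\tag{2.2}$$

The second difference

$$D_H(x,d):=H(x,x+d)+H(x,x-d)$$

is nonnegative, even and convex in $d$. When it is small, $H$ is almost affine in each argument.

**Lemma 2.3.** *Let $H=\sum_iw_iH_i$ be a finite convex combination of skew saddle functions, and suppose $D_H(x_0,\cdot)\le\delta$ on a symmetric convex body $M$. Then $H_i=B_i+r_i$, where $B_i$ is skew and affine in each argument. There are $\Delta_i\ge0$ with $\sum_iw_i\Delta_i\le C\delta$ such that, on $(x_0+\frac1{2n}M)^2$, the function $r_i$ is bounded by $\Delta_i$ and is $\Delta_i$-Lipschitz in each argument for $\|\cdot\|_M$.*

*Proof.* Let $x_0=0$. Choose an Auerbach basis $d_1,\dots,d_n\in M$, so that the coordinates of all points of $M$ lie in $[-1,1]$. The body $W=M/n$ lies in the convex hull of the $\pm d_k$. On $W$, therefore, $D_{H_i}(0,\cdot)\le\eta_i:=\sum_kD_{H_i}(0,d_k)$. Also $\sum_iw_i\eta_i\le n\delta$.

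For $x,y\in W$ put $S(x,y)=H_i(x,y)+H_i(x,-y)-2H_i(x,0)\ge0$. Concavity in $x$ and skew symmetry give

$$S(x,y)+S(-x,y)\le2D_{H_i}(0,y)+2D_{H_i}(0,x)\le4\eta_i.$$

So $H_i(x,\cdot)$ differs on $W$ by at most $4\eta_i$ from any of its tangents at $0$.

Let $\Pi_x$ and $\Pi_y$ denote affine interpolation at $0,d_1/n,\dots,d_n/n$ in the respective variable. These operators fix affine functions and have norm at most $2n+1$ in the supremum norm on $W$. Hence $|(I-\Pi_y)H_i|\le C\eta_i$ on $W^2$, and the same holds for $\Pi_x$. Put $B_i=\Pi_x\Pi_yH_i$. Then

$$r_i=(I-\Pi_x)H_i+\Pi_x(I-\Pi_y)H_i$$

is bounded by $C\eta_i$ on $W^2$. Being concave-convex, it is $C\eta_i$-Lipschitz on $(W/2)^2$. Take $\Delta_i=C\eta_i$. ∎

### 2.2. Thin Macbeath regions

Fix $H\in\mathcal H$ and $0<\delta\le1$. Put $\hat H(x,y)=H(x,y)+\frac12(\|y\|^2-\|x\|^2)$ and

$$M_\delta(x):=\{d:D_{\hat H}(x,d)\le\delta\}=\{d:D_H(x,d)+\|d\|^2\le\delta\}.$$

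This is a symmetric convex body with $\frac\delta3\mathcal B\subset M_\delta(x)\subset\sqrt\delta\,\mathcal B$. It is an analogue of the Macbeath region of a convex body [13], and like that region it varies slowly with $x$.

**Lemma 2.4.** *There is $\lambda\in(0,1]$, depending only on $n$, such that, with $\gamma:=\lambda/(4n)$,*

$$y\in x+\gamma M_\delta(x)\quad\Longrightarrow\quad\lambda M_\delta(x)\subset M_\delta(y)\subset\lambda^{-1}M_\delta(x).$$

*Proof.* Apply Lemma 2.3 to the single function $\hat H$. The part $B$ has zero second differences, so $D_{\hat H}(y,d)\le C\delta$ whenever $y-x$ and $d$ lie in $\frac1{4n}M_\delta(x)$. By convexity in $d$, there is $\lambda$ such that $\lambda M_\delta(x)\subset M_\delta(y)$ for all these $y$. If $y\in x+\gamma M_\delta(x)$, it follows that $x\in y+\frac1{4n}M_\delta(y)$, and we may exchange $x$ and $y$. ∎

The constants $\lambda$ and $\gamma$ are fixed from now on. The next proposition is the main geometric estimate. The idea of counting regions by playing their volumes against those of their polars comes from the area-sensitive polytope approximation of Arya, da Fonseca and Mount [1].

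**Proposition 2.5.** *For $h>0$, the set $Z=\{x\in\mathcal C:h\mathcal B\not\subset M_\delta(x)\}$ is covered by at most $Ch\delta^{-(n+1)/2}$ sets of the form $x_j+\gamma M_\delta(x_j)$.*

*Proof.* Write $M(x)=M_\delta(x)$ and $\theta=\gamma\lambda^2/2$. Take a maximal family $x_1,\dots,x_J\in Z$ for which the sets $U_j=x_j+\theta M_j$ are disjoint, where $M_j=M(x_j)$. These sets lie in $2\mathcal C$. If $x\in Z$, then $x+\theta M(x)$ meets some $U_j$. Lemma 2.4 gives $M(x)\subset\lambda^{-2}M_j$, and hence $x\in x_j+\gamma M_j$. By the Cauchy–Schwarz inequality, it suffices to prove

$$\sum_j|M_j|\le Ch^2/\delta\qquad\text{and}\qquad\sum_j|M_j|^{-1}\le C\delta^{-n}.\tag{2.3}$$

*The first sum.* Let $h'=\sqrt n\,h/\lambda$. For $y\in U_j$, the body $M(y)$ does not contain $(h/\lambda)\mathcal B$. It therefore misses $h'e_k$ for some coordinate vector $e_k$, and $\sum_kD_{\hat H}(y,h'e_k)>\delta$.

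Fix $k$, and let $a(y)\in[-1,1]$ be the right derivative of $s\mapsto H(y,y+se_k)$ at $0$. Convexity and skew symmetry give

$$D_H(y,h'e_k)\le h'\big(a(y+h'e_k)-a(y-h'e_k)\big).$$

The right side has integral at most $4h'^2$ over any segment parallel to $e_k$. Hence $\int_{2\mathcal C}D_{\hat H}(y,h'e_k)\,dy\le Ch^2$. It follows that $\delta\sum_j|U_j|\le Ch^2$.

*The second sum.* For $x\in2\mathcal C$ define the closed convex set

$$\Sigma(x)=\{p:\hat H(x,y)\ge\langle p,y-x\rangle-\delta\text{ for all }y\}.$$

Testing with $\|y-x\|=1$ shows that $\Sigma(x)\subset C\mathcal B$.

Let $p_0$ be a subgradient of $\hat H(x,\cdot)$ at $x$, and put $g(d)=\hat H(x,x+d)-\langle p_0,d\rangle\ge0$. If $d$ is on the boundary of $M(x)$, then $g(d)+g(-d)=\delta$, and we may assume $g(d)\ge\delta/2$. Then $s\delta/2\le g(sd)+\delta$ for all real $s$. The Hahn–Banach theorem gives $p$ with $\langle p,d\rangle=\delta/2$ and $p_0+p\in\Sigma(x)$. Since also $p_0\in\Sigma(x)$, we conclude that

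$$\Sigma(x)-\Sigma(x)\supset\tfrac\delta2M(x)^\circ.$$

A convex body $\Sigma$ with centroid $z$ satisfies $\Sigma-\Sigma\subset(n+1)(\Sigma-z)$. So $\Sigma(x)$ contains a translate of $2\kappa\delta M(x)^\circ$, where $\kappa=1/(4n+4)$.

Let $\Omega$ be the set of pairs $(x,p)$ with $x\in2\mathcal C$ and $p+\kappa\delta M(x)^\circ\subset\Sigma(x)$. The inclusion means that

$$\hat H(x,y)\ge\langle p,y-x\rangle+\kappa\delta\|y-x\|_{M(x)}-\delta\quad\text{for all }y.\tag{2.4}$$

The norm $\|\cdot\|_{M(x)}$ depends continuously on $x$, so $\Omega$ is closed. The section of $\Omega$ at a fixed $x$ has volume at least $|\kappa\delta M(x)^\circ|\ge c\delta^n/|M(x)|$, by John's theorem.

Now let $x,x'$ belong to the section $\Omega^p$ at a fixed $p$. Add (2.4) for $(x,x')$ and for $(x',x)$. Skew symmetry gives $\|x'-x\|_{M(x)}\le2/\kappa$. Thus $|\Omega^p|\le C|M(x)|$ for every $x\in\Omega^p$. By Fubini's theorem,

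$$c\delta^n\int_{2\mathcal C}\frac{dx}{|M(x)|^2}\le\int_{C\mathcal B}\int_{\Omega^p}\frac{dx}{|M(x)|}\,dp\le C.$$

By Lemma 2.4, the integral of $|M(x)|^{-2}$ over $U_j$ is at least $c|M_j|^{-1}$. This proves (2.3). ∎

### 2.3. Removing scenarios

Let $w$ be a probability vector with $m$ positive entries, and put $\|a\|_w^2=\sum_iw_ia_i^2$. A *test* is a pair $(a,\tau)\in\mathbb R^m\times[0,\infty)$, and its *cost* is $e^{-\tau^2/16}$. A vector $w'$ passes the test if

$$\Big|\sum_i(w_i'-w_i)a_i\Big|\le\tau\sqrt{2/m}\,\|a\|_w.$$

We say that an estimate can be *enforced at cost $\kappa$* if it holds for every $w'$ passing some countable family of tests of total cost at most $\kappa$.

We use the partial coloring theorem of Lovett and Meka [12, Theorem 4] in the following form. If $v_j\in\mathbb R^k$, $\tau_j\ge0$ and $\sum_je^{-\tau_j^2/16}\le k/16$, then some $s\in[-1,1]^k$ has at least $k/2$ entries equal to $\pm1$ and satisfies $|\langle s,v_j\rangle|\le\tau_j\|v_j\|$ for all $j$. They state this for finite families, with the entries arbitrarily close to $\pm1$, and the present form follows by compactness. Its use to remove atoms follows [14, 18].

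**Lemma 2.6.** *Any countable family of tests of total cost at most $m/32-1$ is passed by a probability vector with at most $7m/8$ positive entries.*

*Proof.* The set $\mathcal I=\{i:w_i\le2/m\}$ has at least $m/2$ elements. Add the test $((1,\dots,1),0)$, and apply the theorem to the vectors $(w_ia_i)_{i\in\mathcal I}$. Their norms are at most $\sqrt{2/m}\,\|a\|_w$. Replacing $s$ by $-s$ if necessary, we may assume that at least $m/8$ entries equal $-1$. Put $w_i'=w_i(1+s_i)$ on $\mathcal I$, and $w_i'=w_i$ elsewhere. ∎

**Lemma 2.7.** *Let $V$ be a translate of a symmetric convex body of dimension at most $2n$, equipped with the norm of that body. Let $\psi_i:V\to[-h,h]$ be the sum of a polynomial of degree at most two and a function $r_i$. Suppose that $|r_i|\le\Delta_i$, that $r_i$ is $\Lambda\Delta_i$-Lipschitz with $\Lambda\ge1$, and that $\sum_iw_i\Delta_i\le\delta$. Then one can enforce at cost $C$ that*

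$$\sup_{z\in V}\Big|\sum_i(w_i'-w_i)\psi_i(z)\Big|\le C\sqrt{h\delta\log(2\Lambda)/m}.$$

*Proof.* Put $\rho_i=r_i$ if $\Delta_i\le h$, and $\rho_i=\psi_i$ otherwise. In the second case the polynomial part is bounded by $2\Delta_i$. It is then $C\Delta_i$-Lipschitz, by John's theorem and the equivalence of norms on quadratic polynomials. In both cases, therefore, $|\rho_i|\le\min\{h,\Delta_i\}$ and $\rho_i$ is $C\Lambda\Delta_i$-Lipschitz. Consequently

$$\|\rho(z)\|_w^2\le h\delta,\qquad\|\rho(z)-\rho(z')\|_w^2\le Ch\delta\Lambda\|z-z'\|_V.$$

The vectors $\psi(z)-\rho(z)$ depend polynomially on $z$, so they span a space of dimension at most $C$. Tests with $\tau=0$ on a basis of this space remove their contribution.

For $l\ge0$ take a net $V_l\subset V$ of mesh $4^{-l}/\Lambda$ with at most $(3\cdot4^l\Lambda)^{2n}$ points. At level $0$, test $\rho(z)$ for $z\in V_0$. At level $l\ge1$, test $\rho(z)-\rho(z')$ for $z\in V_l$, where $z'$ is a nearest point of $V_{l-1}$. With $\tau_l=C\sqrt{l+\log(2\Lambda)}$ and $C$ large, the total cost is at most one. Telescoping bounds the error at every net point by $C\sqrt{h\delta/m}\sum_l2^{-l}\tau_l$. Continuity extends the bound to $V$. ∎

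## 3. Scenario approximation of stochastic generalized equations

Let Assumption 2.1 hold. We define $\mathscr L(Q,P)$ as the infimum of all $\epsilon>0$ such that

$$\langle v'-v,x'-x\rangle\ge-\epsilon\|x'-x\|\quad\text{whenever }v\in\Gamma_P(x),\ v'\in\Gamma_Q(x'),\ \|x'-x\|\ge\epsilon.\tag{3.1}$$

This is a Lévy distance between the monotone functions that $\Gamma_P$ and $\Gamma_Q$ induce on each line. It is symmetric, and the triangle inequality follows by inserting a point of the segment $[x,x']$. Monotonicity of $\Gamma_P$ gives $\mathscr L\le\mathscr D\le2$.

Call $\mathcal G$ *admissible* if $\mathcal G-I$ is maximal monotone with domain in $\mathcal X$.

**Proposition 3.1.** *Let Assumption 2.1 hold. For admissible $\mathcal G$, equations (1.1) and (1.2) have unique solutions $x_P$ and $x_Q$, and*

$$\mathscr L(Q,P)=\sup_{\mathcal G\text{ admissible}}\|x_Q-x_P\|.$$

*Proof.* By Minty's theorem, $\mathcal G^{-1}:\mathbb R^n\to\mathcal X$ is single valued and continuous. Kakutani's theorem, applied to $p\mapsto\Gamma_Q(\mathcal G^{-1}(-p))$ on $\mathcal B$, gives a solution for every measure $Q$. It is unique by strong monotonicity.

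Strong monotonicity also gives $v\in\Gamma_P(x_P)$ and $v'\in\Gamma_Q(x_Q)$ with $\langle v'-v,x_Q-x_P\rangle\le-\|x_Q-x_P\|^2$. So (3.1) implies $\|x_Q-x_P\|\le\epsilon$.

Conversely, let $0<\epsilon<\mathscr L(Q,P)$, and take $x,x',v,v'$ violating (3.1). By monotonicity of $\Gamma_Q$, we may move $x'$ toward $x$ until $\|x'-x\|=\epsilon$. The mapping $\mathcal G(z)=z-x-v+\mathcal N_{[x,x']}(z)$ is admissible, and it gives $x_P=x$ and $x_Q=x'$. ∎

The next lemma combines the tools of Section 2. Let $H_1,\dots,H_m\in\mathcal H$, let $M_\delta$ refer to $H=\sum_iw_iH_i$, and put $\mathcal E=\sum_i(w_i'-w_i)H_i$.

**Lemma 3.2.** *Let $n\ge2$ and $0<\delta\le t\le1$. At cost $Ct\delta^{-(n+1)/2}$ one can enforce*

$$|\mathcal E(x,x+\gamma d)|\le C\sqrt{t\delta/m}\qquad(x\in\mathcal C,\ d\in M_\delta(x)\cap t\mathcal B).\tag{3.2}$$

*Proof.* Put $h_k=2^kt$ and $\delta_k=2^{3k/4}\delta$, and let $k^*$ be the last index with $\delta_k\le1$. Given $(x,d)$, let $k\in\{0,\dots,k^*\}$ be the largest index with $2^kd\in M_{\delta_k}(x)$. Then

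$$2h_k\mathcal B\not\subset M_{\delta_k}(x).$$

For $k<k^*$ this follows from maximality. For $k=k^*$ it follows from $2h_k\ge2\delta_k>1$.

For each $k$, Proposition 2.5 covers all points of $\mathcal C$ with this property by at most $Ch_k\delta_k^{-(n+1)/2}$ sets $x_j+\gamma M_j$, where $M_j=M_{\delta_k}(x_j)$. By Lemma 2.4, the pair $(x,2^kd)$ lies in one of the sets

$$V=(x_j+\gamma M_j)\times(\lambda^{-1}M_j\cap h_k\mathcal B).$$

On $V$ consider $\psi_i(z,e)=2^kH_i(z,z+\gamma2^{-k}e)$. We have $|\psi_i|\le h_k$. Both arguments of $H_i$ lie in $x_j+\frac1{2n}M_j$, so Lemma 2.3 applies, with $\sum_iw_i\Delta_i\le C\delta_k$. The part $B_i$ contributes a polynomial of degree at most two. Since $r_i(z,z)=0$, the remainder $2^kr_i(z,z+\gamma2^{-k}e)$ is bounded by $C\Delta_i$. It is $C2^k\Delta_i$-Lipschitz on $V$.

By Lemma 2.7, at cost $C$ for each $V$ we can enforce

$$|\mathcal E(x,x+\gamma d)|\le C2^{-k}\sqrt{(k+1)h_k\delta_k/m}=C2^{-k/8}\sqrt{k+1}\,\sqrt{t\delta/m}.$$

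This gives (3.2). The total cost is at most

$$Ct\delta^{-(n+1)/2}\sum_{k\ge0}2^{k(1-3(n+1)/8)},$$

and the series converges for $n\ge2$. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $P$ be any probability measure on $\Xi$.*

*(i) With probability at least $1-1/N$, the empirical measure $Q$ of $N$ independent samples satisfies $\mathscr L(Q,P)\le C\sqrt{\log N/N}$.*

*(ii) There is $Q\in\mathscr P_N(\Xi)$ with $\mathscr L(Q,P)\le C\epsilon_n(N)$.*

*Proof.* Part (i). This is a standard covering argument. Let $t=\sqrt{\log N/N}$. On $\mathcal B\times t\mathcal B$, the functions $H_\xi(x,x+d)$ are bounded by $t$ and are $C$-Lipschitz. Hoeffding's inequality on a net of mesh $t^2$ gives $|(H_Q-H_P)(x,x+d)|\le Ct^2$ throughout this set, with the stated probability. Now use (2.2) for $P$ and for $Q$, with $a=0$ and $b=t$.

Part (ii). For $n\ge6$ this follows from (i). For $n\le5$, part (i) with a very large sample and the triangle inequality allow us to assume that $P$ has finite support.

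Let $n=1$. Divide $\mathcal X$ into $N$ equal parts. At each of the $N-1$ division points $z$, choose an element of $\Gamma(z,\xi)$ for every atom $\xi$. By Carathéodory's theorem, some $Q\in\mathscr P_N(\Xi)$ reproduces their $N-1$ means. Thus $\Gamma_P(z)\cap\Gamma_Q(z)\ne\emptyset$ at these points, and monotonicity gives $\mathscr L(Q,P)\le2/N$.

Let $2\le n\le5$. We prove the following reduction step.

> If $P$ has $m\ge m_0(n)$ atoms, there is $Q$ with at most $7m/8$ atoms and $\mathscr L(Q,P)\le C\epsilon_n(m)$.

For $N\ge m_0$, we repeat this step until at most $N$ atoms remain. The errors are dominated by a geometric series with sum $C\epsilon_n(N)$. For $N<m_0$ the theorem is trivial, since $\mathscr L\le2$.

To prove the step, choose a large constant $A$ and put

$$t=Am^{-(n+3)/(3n+1)},\qquad\delta=Am^{-8/(3n+1)}.\tag{3.3}$$

For large $m$ we have $2t^2\le\delta\le t\le1$. Moreover

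$$t\delta^{-(n+1)/2}=A^{-(n-1)/2}m,\qquad\sqrt{t\delta/m}=t^2/A,\qquad\delta/t\ge m^{-3/7}.\tag{3.4}$$

Let $w$ be the weights of $P$, and let $H_i$ be the saddle functions of its atoms. We enforce (3.2), together with the cruder estimate

$$|\mathcal E(x,x+d)|\le Ct\sqrt{\log m/m}\qquad(x\in\mathcal B,\ \|d\|\le t).\tag{3.5}$$

The latter costs $C$, by Lemma 2.7 on $\mathcal B\times t\mathcal B$ with zero polynomial part, $h=\Delta_i=t$ and $\Lambda=3/t$. By (3.4), the total cost is below $m/32-1$ if first $A$ and then $m_0$ is large. Lemma 2.6 gives $Q$, and $\mathcal E=H_Q-H_P$.

It remains to verify (3.1). Let $x'=x+ru$ with $\|u\|=1$ and $r\ge3t$, and let $v\in\Gamma_P(x)$ and $v'\in\Gamma_Q(x')$. Put $x_j=x+jtu$, and choose $v_2\in\Gamma_P(x_2)$.

Suppose first that $\langle v_2-v,u\rangle\le\delta/(2t)$. By (2.1), $D_{H_P}(x_1,tu)\le t\langle v_2-v,u\rangle\le\delta/2$, so $tu\in M_\delta(x_1)$. From (2.2), (3.2) and (3.4),

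$$\langle v'-v,u\rangle\ge\frac{\mathcal E(x_1,x_1+\gamma tu)}{\gamma t}\ge-Ct.$$

Otherwise, the increase of $\Gamma_P$ along the segment absorbs the cruder error. By (2.2), (3.4) and (3.5),

$$\langle v'-v,u\rangle\ge\langle v_2-v,u\rangle+\frac{\mathcal E(x_2,x_3)}t\ge\tfrac12m^{-3/7}-C\sqrt{\log m/m}\ge0$$

for large $m$. Hence $\mathscr L(Q,P)\le Ct$. ∎

The same scenarios serve equations that are not monotone, provided an error bound holds.

**Corollary 3.4.** *Let Assumption 2.1 hold, and let $Q$ be as in Theorem 3.3(ii). Suppose that $\mathcal G+\rho I$ is maximal monotone with domain in $\mathcal X$ for some $\rho\ge0$, and that*

$$d(y,S(P))\le\alpha\,d(0,\Gamma_P(y)+\mathcal G(y))\qquad(y\in\mathcal X).$$

*Then every $x\in S(Q)$ satisfies $d(x,S(P))\le C(1+\alpha(1+\rho))\epsilon_n(N)$.*

*Proof.* The mapping $z\mapsto\mathcal G(z)+(1+\rho)(z-x)$ is admissible, and $x$ solves the associated equation for $Q$. Let $y$ solve it for $P$. Proposition 3.1 gives $\|y-x\|\le\mathscr L(Q,P)$. Also $d(0,\Gamma_P(y)+\mathcal G(y))\le(1+\rho)\|y-x\|$. Now apply the error bound at $y$. ∎

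Stationary points of Lipschitz, $\rho$-weakly convex stochastic programs fit this setting after rescaling, with $\Gamma=\partial_xf+\rho I$ and $\mathcal G=\mathcal N_{\mathcal X}-\rho I$.

## 4. Stochastic minimization problems

We now turn to

$$\min_{x\in\mathcal B}\ F_P(x)+g(x),\qquad F_P(x):=\mathbb E_P[f(x,\xi)].\tag{4.1}$$

The function $g:\mathcal B\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. It may describe nonconvex costs or discrete decisions. Let $X(P)$ be the set of minimizers.

**Assumption 4.1.** *The function $f:\mathbb R^n\times\Xi\to\mathbb R$ is measurable in $\xi$, is convex and 1-Lipschitz in $x$, and is normalized by $f(0,\xi)=0$.*

Then $\Gamma=\partial_xf$ satisfies Assumption 2.1 on $\mathcal X=\mathcal B$, and we may take $H_\xi(x,y)=f(y,\xi)-f(x,\xi)$. Put $E=F_Q-F_P$. We define $\mathscr R(Q,P)$ as the infimum of all $\epsilon>0$ such that

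$$|E(x)-E(y)|\le\epsilon\|x-y\|\quad\text{whenever }x,y\in\mathcal B,\ \|x-y\|\ge\epsilon.\tag{4.2}$$

This is a pseudometric, and the subgradient inequality gives $\mathscr L\le\mathscr R\le2$. Increments of $E$ are a classical tool under quadratic growth; see Shapiro [16]. The growth condition reads

$$F_P(x)+g(x)\ge\min_{\mathcal B}(F_P+g)+d(x,X(P))^2\qquad(x\in\mathcal B).\tag{4.3}$$

**Proposition 4.2.** *Under Assumption 4.1, the supremum of $\mathbb D(X(Q),X(P))$ over all $g$ satisfying (4.3) lies between $\frac12\mathscr R(Q,P)$ and $\mathscr R(Q,P)$.*

*Proof.* Let $x\in X(Q)$, and let $y$ be a nearest point of $X(P)$. Optimality of $x$ and (4.3) give $\|x-y\|^2\le E(y)-E(x)$. So (4.2) implies $\|x-y\|\le\epsilon$.

Conversely, let $0<\epsilon<\mathscr R(Q,P)$. Subdividing a segment on which (4.2) fails, we find $x,y$ with $\epsilon/2\le\|x-y\|\le\epsilon$ and $E(y)-E(x)>\|x-y\|^2$. Put $g(z)=\|z-y\|^2-F_P(z)$ for $z\in\{x,y\}$, and $g=+\infty$ elsewhere. Then (4.3) holds, $X(P)=\{y\}$ and $X(Q)=\{x\}$. ∎

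The last step in the proof of Theorem 3.3 is not available for $\mathscr R$, because $g$ may cancel the curvature of $F_P$. We use the additivity of increments of $f$ instead.

**Theorem 4.3.** *Under Assumption 4.1, for every probability measure $P$ there is $Q\in\mathscr P_N(\Xi)$ with $\mathscr R(Q,P)\le C\epsilon_n(N)$.*

*Proof.* The estimate in the proof of Theorem 3.3(i), summed along segments, gives $\mathscr R\le C\sqrt{\log N/N}$ for a suitable sample. This settles $n\ge6$, and it allows us to assume that $P$ has finite support.

Let $n=1$ and $N\ge6$. Divide $[-1,1]$ into at most $N/4$ intervals, in whose interiors the one-sided derivatives of $F_P$ vary by at most $C/N$. Carathéodory's theorem gives $Q\in\mathscr P_N(\Xi)$ reproducing both one-sided derivatives at all endpoints. Since the derivatives are monotone, $E$ is $C/N$-Lipschitz on $[-1,1]$.

Let $2\le n\le5$. It suffices to prove the reduction step of Theorem 3.3 with $\mathscr R$ in place of $\mathscr L$. Let $P$ have $m$ atoms, with integrands $f_i$ and weights $w_i$, and keep $t,\delta$ from (3.3). Put $t_l=2^{-l}t$, and consider all $l\ge0$ with $t_l\ge\delta$. We claim that at cost $Ct_l\delta^{-(n+1)/2}$ one can enforce

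$$|E(x+\gamma t_le_k)-E(x)|\le C\sqrt{t_l\delta/m}\qquad(x\in\mathcal C,\ 1\le k\le n).\tag{4.4}$$

Fix $d=t_le_k$. Lemma 3.2, with $t_l$ in place of $t$, handles the points $x$ with $d\in M_\delta(x)$.

For the other points, let $\tilde M(x)$ be the Macbeath regions at level $\delta/2$ of the convex function $\frac12(F_P+F_P(\cdot+\gamma d))$. Since $\tilde M(x)\subset M_\delta(x)$, these points satisfy $t_l\mathcal B\not\subset\tilde M(x)$. Proposition 2.5 covers them by at most $Ct_l\delta^{-(n+1)/2}$ sets $V=x_j+\gamma\tilde M(x_j)$.

The second differences at $x_j$ of both $F_P$ and $F_P(\cdot+\gamma d)$ are at most $\delta$ on $\tilde M(x_j)$. Apply Lemma 2.3 to each, with the first argument fixed at $x_j$. It shows that on $V$ the function

$$\psi_i(x)=f_i(x+\gamma d)-f_i(x)$$

is affine up to a remainder that is bounded by $\Delta_i$ and $\Delta_i$-Lipschitz, where $\sum_iw_i\Delta_i\le C\delta$. Also $|\psi_i|\le t_l$. Lemma 2.7 with $\Lambda=1$ now proves the claim.

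The costs sum to at most $Ct\delta^{-(n+1)/2}$. So for large $A$ and $m_0$, Lemma 2.6 gives $Q$ with at most $7m/8$ atoms that satisfies (3.2) and all the estimates (4.4).

Let $\omega(s)$ be the maximum of $|E(x)-E(y)|$ over $x,y\in\mathcal C$ with $\|x-y\|_\infty\le s$. Move $x$ toward $y$ by $\gamma t_l$ in each coordinate in which they differ by more than $\gamma t_l$. By (4.4),

$$\omega(2\gamma t_l)\le\omega(\gamma t_l)+C\sqrt{t_l\delta/m}.$$

At the last level, $t_l<2\delta$. Since $M_\delta(x)\supset\frac\delta3\mathcal B$, estimate (3.2) applies to all steps of length at most $\gamma\delta/3$. Hence $\omega(2\gamma\delta)\le C\sqrt{t\delta/m}$. Summing over $l$ gives $\omega(2\gamma t)\le C\sqrt{t\delta/m}\le Ct^2$. By subdivision of segments, $\mathscr R(Q,P)\le Ct$. ∎

## 5. Lower bounds

All examples in this section satisfy Assumption 4.1, with $\Gamma=\partial_xf$ and $\mathcal X=\mathcal B$. They place separate perturbations on disjoint caps of the ball, as in Dudley's entropy bound for convex sets [5]. Independent bits along a kink also underlie the counterexample in [19].

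### 5.1. Dimension six and higher

**Theorem 5.1.** *Let $n\ge6$, and let $P$ be uniform on $\Xi=[0,1)$. There is one integrand satisfying Assumption 4.1 such that, for all $N$ and all $Q\in\mathscr P_N(\Xi)$,*

$$\mathscr R(Q,P)\ge\mathscr L(Q,P)\ge c\sqrt{\log N/N}.$$

*A solution error of this size already occurs for some $\mathcal G=I-z+\mathcal N_{\mathcal B}$, that is, for the proximal maps.*

*Proof.* Put $\delta_N=\sqrt{\log N/N}$ and $J_N=\lceil N^{6/5}\rceil$. We first show that for large $N$ there is a matrix $b^N\in\{0,1\}^{2N\times J_N}$ such that

$$\max_j\Big|\sum_i\Big(q_i-\frac1{2N}\Big)b^N_{ij}\Big|\ge\frac{\delta_N}{20}\tag{5.1}$$

for every probability vector $q$ with at most $N$ positive entries.

Take $b^N_{ij}=(1+s_{ij})/2$ with independent uniform signs $s_{ij}$, and fix $q$. In the sum $\sum_i(q_i-\frac1{2N})s_{ij}$, select $N$ terms with $q_i=0$. By Stirling's formula, their sum exceeds $\delta_N/5$ with probability $N^{-2/25+o(1)}$. The sum of the other terms is independent and symmetric. So the whole sum exceeds $\delta_N/5$ with probability at least $N^{-1/10}$, and it fails to do so in every column with probability at most $\exp(-N^{11/10})$.

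At most $(N^2+1)^{2N}$ of the vectors $q$ have entries in $N^{-2}\mathbb Z$, and every other one lies within $\ell_1$-distance $1/N$ of one of these. A union bound proves (5.1).

Now let $N$ run over the powers of two from some $N_0$ on, and put $\varrho_N=\sqrt{2\delta_N}$. Since $n\ge6$,

$$\sum_NJ_N\varrho_N^{n-1}\le C\sum_NN^{6/5}(\log N/N)^{5/4},$$

which is arbitrarily small for large $N_0$. We can therefore choose unit vectors $u_{N,j}$, $j\le J_N$, so that the open balls of radius $\varrho_N$ about them are disjoint. Indeed, proceed in order of increasing $N$. The doubled balls about the earlier points never cover the sphere.

On $\mathcal B$, the function $\phi_{N,j}(x)=(\langle u_{N,j},x\rangle-1+\delta_N)_+$ vanishes outside the corresponding ball. Define

$$f(x,\xi)=\sup_{N,j}\ b^N_{i_N(\xi),j}\,\phi_{N,j}(x),\qquad i_N(\xi)=1+\lfloor2N\xi\rfloor.$$

This integrand satisfies Assumption 4.1.

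Let $Q\in\mathscr P_N(\Xi)$, and apply (5.1) to the law of $i_N$ under $Q$. For the resulting $j$, put $x=(1-\delta_N/2)u_{N,j}$. On the open ball of radius $\delta_N/2$ about $x$, the gradients of $F_P$ and $F_Q$ are constant and differ by at least $\delta_N/20$.

Take $z=x+\nabla F_P(x)$, so that $x_P=x$. Either $x_Q$ lies outside this ball, or $x_Q-x=\nabla F_P(x)-\nabla F_Q(x)$. In both cases $\|x_Q-x_P\|\ge\delta_N/20$. A general $N$ is handled by rounding up to a power of two that is at least $N_0$. ∎

**Remark 5.2.** For any $n\ge2$ and any fixed $N$, use $2^{2N}$ small disjoint caps and all possible columns of zeros and ones. The same construction then gives $\mathscr D(Q,P)\ge1/2$ for every $Q\in\mathscr P_N(\Xi)$. So Theorem 3.3 has no counterpart for $\mathscr D$, at any rate.

### 5.2. Dimension at most five

Here one bit per cap is not enough. We put into each cap a family of convex functions that are quantitatively independent, in the spirit of the Fourier lower bounds for zonoids [3]. We also align their kinks along certain lines, so that they are all affine on common segments.

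**Lemma 5.3.** *Let $n\ge2$, let $T$ be a positive multiple of $16$, and put $K=8T^2$. There are a finite set $Y\subset[0,1]^{n-1}$ and $R\ge cK^n$ smooth functions $\chi_a:\mathbb R^{n-1}\to\mathbb R$ with the following properties.*

*(i) $\chi_a(0)\ge0$, and $\|\nabla\chi_a\|,\|\nabla^2\chi_a\|\le C_0$, where $C_0\ge1$ depends only on $n$.*

*(ii) $\chi_a(y)\in[0,n]\cap(KT)^{-1}\mathbb Z$ for $y\in Y$.*

*(iii) For each $z\in\mathbb R^R$, the function $G(y,s)=\sum_az_a(s-\chi_a(y))_+$ satisfies*

$$|G(y,s')-G(y,s)|\ge cK^{-3/2}\|z\|$$

*for some $y\in Y$ and some $s,s'\in[-1,n+1]$ with $s'-s=1/(4K)$.*

*Proof.* Fix a smooth function $\sigma$ with $\sigma(r+1)=\sigma(r)+1$ and $\sigma=0$ on $[0,\frac12]$. Let $a=(k,k',l)$, where $k,k'\in\{0,\dots,T/16-1\}^{n-1}$ and $l\in\{0,\dots,K-1\}$. Define

$$\chi_a(y)=\frac lK+\sum_{\mu=1}^{n-1}\Big(\frac{k_\mu}Ty_\mu+\frac{k'_\mu}{2T^3}\sigma(Ty_\mu)\Big).$$

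Let $Y$ consist of the points $y=j/T+j'/(2T^2)$ with $j,j'\in\{0,\dots,T-1\}^{n-1}$. Property (i) is immediate. On $Y$ we have

$$\chi_a(y)=\frac lK+\frac{\langle k,j\rangle}{T^2}+\frac{\langle k,j'\rangle+\langle k',j\rangle}{2T^3},\tag{5.2}$$

which gives (ii).

Write $\mathrm e(\theta)=e^{2\pi i\theta}$. For $4/T\le\theta\le8/T$ and complex $b_k$, we have the Ingham-type inequality

$$\sum_{j=0}^{T-1}\Big|\sum_{0\le k<T/16}b_k\,\mathrm e(\theta kj)\Big|^2\ge\frac T4\sum_k|b_k|^2.\tag{5.3}$$

To see this, insert the Fejér weights $1-|2j/T-1|\le1$ and expand. The diagonal entries of the resulting form equal $T/2$. An entry at distance $r\ge1$ from the diagonal has modulus at most $2/(T\sin^2\pi r\theta)\le T/(32r^2)$. Diagonal dominance proves (5.3).

Let $K\le\nu\le2K$ and $\theta=\nu/(2T^3)$. In each coordinate, use (5.2) and apply (5.3) first to the sum over $j'$ and then to the sum over $j$. This yields

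$$\frac1{\#Y}\sum_{y\in Y}\Big|\sum_az_a\,\mathrm e(\nu\chi_a(y))\Big|^2\ge16^{1-n}\sum_{k,k'}\Big|\sum_lz_{k,k',l}\,\mathrm e(\nu l/K)\Big|^2.$$

The integral of the right side over $\nu\in[K,2K]$ equals $16^{1-n}K\|z\|^2$.

Put $\tau=1/(4K)$, and consider

$$G_y(s):=G(y,s+\tau)-2G(y,s)+G(y,s-\tau)=\sum_az_a\big(\tau-|s-\chi_a(y)|\big)_+.$$

Its Fourier transform is

$$\int G_y(s)\,\mathrm e(\nu s)\,ds=\frac{\sin^2\pi\nu\tau}{\pi^2\nu^2}\sum_az_a\,\mathrm e(\nu\chi_a(y)).$$

The first factor is at least $cK^{-2}$ on $[K,2K]$. By Plancherel's theorem, some $y\in Y$ has $\int G_y^2\ge cK^{-3}\|z\|^2$. Since $G_y$ vanishes outside $[-\tau,n+\tau]$, its modulus is at least $cK^{-3/2}\|z\|$ at some point of that interval. One of the two first differences at this point is at least half as large. ∎

**Theorem 5.4.** *Let $1\le n\le5$. For each $N$ and each of the following inequalities, there are a finite set $\Xi$ and an integrand satisfying Assumption 4.1 such that the inequality holds for the uniform measure $P$ and all $Q\in\mathscr P_N(\Xi)$:*

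$$\text{(i)}\quad\mathscr R(Q,P)\ge cN^{-(n+3)/(3n+1)};\qquad\text{(ii)}\quad\mathscr L(Q,P)\ge cN^{-(n+7)/(4n+4)}.$$

*Proof.* We use two consequences of the definitions. Suppose that $E=F_Q-F_P$ has mean slope of modulus $\eta$ on a segment of length $h$ in $\mathcal B$. Then $\mathscr R\ge\min\{h,\eta\}$. If all the $f(\cdot,\xi)$ are affine on that segment, then also $\mathscr L\ge\min\{h,\eta\}$, by (3.1) at two of its interior points.

For $n=1$, take $f(x,i)=(x-\frac i{2N+1})_+$ with $1\le i\le2N$. At the kink of a scenario omitted by $Q$, the slope of $E$ jumps by $1/(2N)$. One of the two adjacent intervals gives $\mathscr R\ge\mathscr L\ge1/(4N)$.

Now let $n\ge2$. Take the functions of Lemma 5.3, and let $\delta>0$ be small.

*One cap.* For a unit vector $u$, choose orthonormal coordinates $x=(\bar x,x_n)$ with $x_n=\langle u,x\rangle$. Put $L=2C_0$ and $C_1=nL^2+n+1$, and define

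$$\Phi_a(x)=x_n-1+\tfrac14\|\bar x\|^2+C_1\delta-\delta\chi_a\Big(\frac{\bar x}{L\sqrt\delta}\Big),\qquad\phi_a=\tfrac12(\Phi_a)_+.$$

By Lemma 5.3(i), $\phi_a$ is convex and is 1-Lipschitz on $\mathcal B$. On $\mathcal B$ we have $\|x-u\|^2\le2(1-x_n)$, so

$$\Phi_a(x)\le-\tfrac14\|x-u\|^2+C_1\delta+\tfrac12\sqrt\delta\,\|x-u\|.$$

Thus $\phi_a$ vanishes at all points of $\mathcal B$ farther than $C_2\sqrt\delta$ from $u$, for a constant $C_2$.

For $y\in Y$ and $s\in[-1,n+1]$, let $x(y,s)$ have coordinates $\bar x=L\sqrt\delta\,y$ and $x_n=1-\frac14\|\bar x\|^2-(C_1-s)\delta$. For small $\delta$, these points lie in $\mathcal B$ by the choice of $C_1$. After enlarging $C_2$, they lie within $C_2\sqrt\delta$ of $u$. Moreover

$$\phi_a(x(y,s))=\tfrac\delta2(s-\chi_a(y))_+.\tag{5.4}$$

*Many caps.* Choose $J\ge c\delta^{-(n-1)/2}$ unit vectors at mutual distances greater than $2C_2\sqrt\delta$, where $J\ge2$ is a power of two. Denote the corresponding functions by $\phi_{j,a}$. Let $(\varsigma_{bj})$, $0\le b<J$, be a Hadamard matrix whose row $b=0$ consists of ones. For $1\le b<J$, define on $\mathcal B$

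$$f_{b,a}=\sum_j\frac{1+\varsigma_{bj}}2\,\phi_{j,a}.$$

The terms have disjoint supports in $\mathcal B$, so their sum is also their maximum. Hence $f_{b,a}$ is convex and 1-Lipschitz, and it vanishes at $0$. Extend it to $\mathbb R^n$ by infimal convolution with the norm.

Assume that $(J-1)R\ge2N$, and let $\Xi$ consist of any $2N$ pairs $(b,a)$. Given $Q\in\mathscr P_N(\Xi)$, let $\zeta_{b,a}$ be the weights of $Q-P$, extended by zero. Since $Q$ omits at least $N$ points, $\|\zeta\|^2\ge1/(4N)$.

In cap $j$ we have $E=\sum_az^j_a\phi_{j,a}$, where $z^j_a=\sum_b\zeta_{b,a}(1+\varsigma_{bj})/2$. Orthogonality of the rows gives

$$\sum_j\|z^j\|^2=\frac J4\sum_a\Big[\Big(\sum_b\zeta_{b,a}\Big)^2+\sum_b\zeta_{b,a}^2\Big]\ge\frac J{16N}.$$

So $\|z^j\|\ge1/(4\sqrt N)$ in some cap. By (5.4) and Lemma 5.3(iii), $E$ has mean slope of modulus at least $c(KN)^{-1/2}$ on a segment of length $\delta/(4K)$.

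By Lemma 5.3(ii), this segment is covered by segments of length $\delta/(KT)$ on which all integrands are affine. On one of them, the modulus of the slope is at least as large. Therefore

$$\mathscr R\ge c\min\{\delta K^{-1},(KN)^{-1/2}\},\qquad\mathscr L\ge c\min\{\delta K^{-3/2},(KN)^{-1/2}\}.\tag{5.5}$$

*Parameters.* For $0\le\kappa\le1/n$, take $T=16\lceil N^{\kappa/2}\rceil$, so that $K$ has order $N^\kappa$. Put $\delta=c_0(K^n/N)^{2/(n-1)}$. For a sufficiently small constant $c_0$, the number $\delta$ is as small as required and $(J-1)R\ge2N$.

For (i), take $\kappa=(5-n)/(3n+1)$. Then $\delta$ has order $N^{-2(n-1)/(3n+1)}$, and both terms in the first minimum of (5.5) have order $N^{-(n+3)/(3n+1)}$.

For (ii), take $\kappa=(5-n)/(2n+2)$. Then $\delta$ has order $N^{-(n-2)/(n+1)}$, and both terms in the second minimum have order $N^{-(n+7)/(4n+4)}$. ∎

**Remark 5.5.** The two exponents in Theorem 5.4 agree for $n=1$ and $n=5$. In between, they differ because the lower bound for $\mathscr L$ uses segments that avoid every kink. Our construction provides such segments of length about $\delta K^{-3/2}$, whereas $\delta K^{-1}$ would be needed to match Theorem 3.3. We do not know the exact order of $\ell_n(N)$ for $n=2,3,4$.

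## REFERENCES

[1] S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal area-sensitive bounds for polytope approximation*, arXiv:2306.15648, 2023.

[2] R. J. Aumann, *Integrals of set-valued functions*, J. Math. Anal. Appl., 12 (1965), pp. 1–12.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math., 162 (1989), pp. 73–141.

[4] D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, Math. Oper. Res., 47 (2022), pp. 209–231.

[5] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[6] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), pp. 59–65.

[7] H. Heitsch, H. Leövey and W. Römisch, *Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs?*, Comput. Optim. Appl., 65 (2016), pp. 567–603.

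[8] R. Henrion and W. Römisch, *Problem-based optimal scenario generation and reduction in stochastic programming*, Math. Program., 191 (2022), pp. 183–205.

[9] E. Krauss, *A representation of maximal monotone operators by saddle functions*, Rev. Roumaine Math. Pures Appl., 30 (1985), pp. 823–837.

[10] T. Le, *Graphical stability of set-valued integrals under measure perturbations*, arXiv:2607.19035, 2026.

[11] Y. Liu, W. Römisch and H. Xu, *Quantitative stability analysis of stochastic generalized equations*, SIAM J. Optim., 24 (2014), pp. 467–497.

[12] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015), pp. 1573–1582. Numbering as in arXiv:1203.5747.

[13] A. M. Macbeath, *A theorem on non-homogeneous lattices*, Ann. of Math., 56 (1952), pp. 269–293.

[14] J. Matoušek, *Improved upper bounds for approximation by zonotopes*, Acta Math., 177 (1996), pp. 55–73.

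[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] A. Shapiro, *Quantitative stability in stochastic programming*, Math. Program., 67 (1994), pp. 99–108.

[17] A. Shapiro and H. Xu, *Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions*, J. Math. Anal. Appl., 325 (2007), pp. 1390–1399.

[18] J. W. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, arXiv:2307.15285, 2023.

[19] L. Tian and J. O. Royset, *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, 2025.
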